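# Hidden equalities and the root-exponential convergence of Lasserre's hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Degenerate constraints can often be repaired near a point by imposing equalities that hold there anyway. We study how these *hidden equalities* affect sum-of-squares hierarchies applied to the unrepaired system. We consider polynomial problems that include a ball constraint, and assume no constraint qualification. If at every minimizer the objective has an analytic sum-of-squares certificate modulo hidden equalities, the error of Lasserre's hierarchy at order $k$ is $O(e^{-c\sqrt k})$. The square root cannot be removed: for a system in the plane and an open set of objectives the error is $e^{-\Theta(\sqrt k)}$, while that of Schmüdgen's hierarchy is $e^{-\Theta(k)}$. We then fix arbitrary constraints. For almost every linear perturbation of the objective, Lasserre's hierarchy converges faster than every power of $k$ if and only if the KKT conditions hold after the hidden equalities are added. For these objectives, first-order conditions also decide whether Schmüdgen's hierarchy converges finitely, exponentially or polynomially, and no other behaviour occurs.

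## 1 Introduction

We study the polynomial optimization problem

$$f^*=\min f(x)\quad\text{s.t.}\quad g_j(x)\ge 0,\quad j=1,\dots,s,\tag{POP}$$

with nonempty feasible set $\Omega\subset\mathbb R^n$. An equality is written as two inequalities. Throughout the paper, one of the constraints is $R^2-\|x\|^2\ge0$.

For $\alpha\subseteq\{1,\dots,s\}$ let $g^\alpha=\prod_{j\in\alpha}g_j$. Let $T_k$ be the cone of polynomials $\sum_\alpha\sigma_\alpha g^\alpha$, where each $\sigma_\alpha$ is a sum of squares and each term has degree at most $2k$. Let $Q_k$ be the subcone that uses only $|\alpha|\le1$. The unions over $k$ are $T$ and $Q$. For $M\in\{Q,T\}$ put

$$\varepsilon_k^M=\inf\{\varepsilon\mid f-f^*+\varepsilon\in M_k\}.$$

Then $\varepsilon^Q_k$ is the error of Lasserre's hierarchy [12], $\varepsilon_k^T$ is that of the hierarchy based on Schmüdgen's theorem [25], and $0\le\varepsilon^T_k\le\varepsilon^Q_k$.

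Building on results of Scheiderer [23] and Marshall [15], Nie [18] proved finite convergence when linear independence (LICQ), strict complementarity and second-order sufficiency hold at every minimizer. These conditions hold for generic data, and for generic objectives when the constraints are regular [13]. Exponential rates are known for trigonometric polynomials under a second-order condition [3]. Without regularity, the error is at most a negative power of $k$ [4], and matching worst-case bounds were obtained recently [6, 11]. Polynomially slow convergence occurs in examples [5, 10, 28]. Worst-case bounds, however, do not say how fast the hierarchy is for a typical objective on a given degenerate system.

In nonlinear programming, degeneracy is often removed by two operations [1, 14, 16]:

O1. delete a constraint;

O2. replace an inequality by the corresponding equality.

If the feasible set is unchanged near a point, the new system is a *reduction* at that point. Andreani, da Rosa and Secchin [1] restrict O2 to inequalities that act as equalities on the linearized cone. They show that the existence of such a reduction satisfying a constraint qualification (CQ) is itself a CQ. They exclude the unrestricted operation because it can create Lagrange multipliers that the original problem does not have. Here reductions are unrestricted, and we show that the multipliers created in this way matter for the original problem.

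**Example 1.** *Minimize $x\in\mathbb R$ subject to $4-x^2\ge0$ and one of*

$$x\ge0,\qquad -x^2\ge0,\qquad x^2(x-1)\ge0,\qquad x^3\ge0 .$$

*The minimizer is always $0$, and it is a KKT point only for the first system. In the second system, the equality $x=0$ holds on all of $\Omega$. In the third it holds only near the minimizer, and in the fourth it does not hold. These are the four cases of Theorem 4.*

Our contributions are the following.

- *We bound the price of hidden equalities.* If $f-f^*$ has a local analytic certificate modulo hidden equalities at each minimizer, then $\varepsilon^Q_k\le Ce^{-c\sqrt k}$ and $\varepsilon_k^T\le Ce^{-ck}$ (Theorem 1). This applies whenever Nie's conditions hold after a reduction at each minimizer.

- *We show that the root-exponential rate is attained.* For a system of four constraints in the plane, which reduces to LICQ at the minimizer, $\varepsilon_k^Q=e^{-\Theta(\sqrt k)}$ for an open set of objectives (Theorem 3). We know of no earlier problem (POP) with a proved rate strictly between polynomial and exponential.

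- *We characterize fast convergence for generic objectives on every system.* For almost every linear perturbation of $f$, Lasserre's hierarchy converges faster than every power of $k$ exactly when the KKT conditions hold modulo hidden equalities. For these objectives we also determine the type of convergence of Schmüdgen's hierarchy (Theorem 4).

Section 2 contains definitions and background. Sections 3 and 4 give upper and lower bounds, which do not require generic data. Section 5 treats generic objectives, and Section 6 concludes.

**Notation:** $\|p\|_1$ is the sum of the absolute values of the coefficients of $p$, and $\|p\|_\Omega=\max_\Omega|p|$. The ideal of polynomials vanishing on $\Omega$ is $I(\Omega)$. The derivative in direction $d$ is $\partial_d$, and $[a]_m$ is the Taylor polynomial of $a$ of degree $m$. The positive constants $C,c$ may change from line to line. They depend on the problem, but not on $k,m,\ell,\theta$ or $\varepsilon$.

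## 2 Hidden equalities and certificates

**Definition 1.** *A* hidden equality *at $z\in\Omega$ is a real analytic germ at $z$ that vanishes on $\Omega$ near $z$. We write $H(z)$ for the set of these germs, and put*

$$\begin{aligned}K_0(z)&=\operatorname{cone}\{\nabla g_j(z)\mid g_j(z)=0\},\\ K_1(z)&=K_0(z)+\{\nabla p(z)\mid p\in I(\Omega)\},\\ K_2(z)&=K_0(z)+\{\nabla\eta(z)\mid\eta\in H(z)\}.\end{aligned}$$

These cones are polyhedral and increasing, and the KKT conditions read $\nabla f(z)\in K_0(z)$. A constraint subjected to O2 in a reduction at $z$ is a hidden equality. Hence, if $z$ is a KKT point of some reduction, then $\nabla f(z)\in K_2(z)$.

**Definition 2.** *We say that $f$ has a* local certificate modulo hidden equalities *at $z$ if*

$$f-f^*=\sigma_0+\sum_j\sigma_jg_j+\zeta$$

*near $z$, where $\zeta\in H(z)$ and the $\sigma_j$ are finite sums of squares of analytic germs.*

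A dilation does not change the hierarchies, so in general arguments we assume $R=1/3$. A *pseudo-expectation* on $M_k$ is a linear functional $L$ on polynomials of degree at most $2k$ with $L\ge0$ on $M_k$ and $L(1)=1$. The following facts are standard.

**Lemma 1.** *Let $z\in\Omega$, $u=\|x-z\|^2$, and let $P$ be a univariate polynomial.*

1. *If $\deg p\le 2k$, then $\|p\|_1\pm p\in Q_k$.*
2. *If $P\ge0$ on $[0,\infty)$, then $P(u)$ is a sum of squares. If $P\ge0$ on $[0,1/2]$, then $P(u)\in Q_{\deg P}$.*
3. *If $L(f-f^*)\ge-\varepsilon$ for all pseudo-expectations on $M_k$, then $\varepsilon_k^M\le\varepsilon$.*

*Proof.* The ball constraint gives $1-x^{2\beta}\in Q_{|\beta|}$. Item 1 follows by expanding $(x^\beta\pm x^{\beta'})^2$. Item 2 is the Markov–Lukács theorem, because $u$ is a sum of squares and $1/2-u\in Q_1$. By item 1, the constant $1$ is interior to $M_k$, so item 3 follows by separation. □

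We use four further results.

- *Putinar's theorem* [20]: a polynomial that is positive on $\Omega$ belongs to $Q$. It holds for every system whose cone $Q$ contains a polynomial $R^2-\|x\|^2$. Likewise, a symmetric polynomial matrix that is positive definite on $\Omega$ equals $S_0+\sum_jS_jg_j$, with sums of squares of matrices $S_j$ [24].

- *The Positivstellensatz* [7, Section 4.4]: if $p\in I(\Omega)$, then $-p^{2N}\in T$ for some $N$. In any commutative ring, if no $-\varphi^{2N}$ lies in the preordering generated by the $g_j$, then there is an ordered quotient domain in which $g_j\ge0$ for all $j$ and $\varphi\ne0$.

- *The homomorphism theorem* [21, Chapter IV]: given finitely many elements of an ordered quotient domain of $\mathbb R[[x]]$, there is a local homomorphism to $\mathbb R[[t]]$, ordered with $t>0$, that preserves their signs.

- *Artin approximation* [2]: a formal solution of a system of analytic equations agrees to any prescribed order with a convergent solution.

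An *arc* at $z$ is an analytic germ $\gamma$ with $\gamma(0)=z$ and $\gamma(t)\in\Omega$ for small $t\ge0$. The next lemma is a form of the real Nullstellensatz for germs.

**Lemma 2.** *Let $z\in\Omega$.*

1. *If $\zeta\in H(z)$, then $-\zeta^{2N}=\sum_\alpha\sigma_\alpha g^\alpha$ for some $N$, where the $\sigma_\alpha$ are sums of squares of analytic germs.*
2. *If a formal series $\varphi$ at $z$ vanishes on every arc, then some $\eta\in H(z)$ has the same gradient as $\varphi$.*

*Proof.* Let $\varphi$ vanish on every arc. We claim that

$$\varphi^{2N}+\sum_{\alpha,i}\psi_{\alpha i}^2\,g^\alpha=0\tag{1}$$

for some $N$ and finitely many formal series $\psi_{\alpha i}$. Otherwise, the Positivstellensatz and the homomorphism theorem give a formal curve $\hat\gamma$ through $z$ with $\varphi\circ\hat\gamma\neq0$, such that each $g_j\circ\hat\gamma$ is zero or has a positive leading coefficient. Apply Artin approximation to those equations $g_j\circ\hat\gamma=0$ that hold. If the order of approximation is high, we obtain an arc on which $\varphi$ does not vanish. This proves the claim.

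For item 1, take $\varphi=\zeta$ and apply Artin approximation to (1) with unknowns $\psi_{\alpha i}$. For item 2, treat $\varphi$ as an unknown too. We obtain a convergent $\eta$ with the same gradient, and (1) forces $\eta=0$ on $\Omega$ near $z$. □

## 3 The price of a hidden equality

The identity in Lemma 2 uses products of constraints, which are not available in $Q$. We first supply these products at the expense of a large weight, and then remove the weight.

We work in two normed algebras at once. The first is $\mathbb R[x]$ with $\|\cdot\|_1$. The second is the Banach algebra $\mathcal A_\rho$ of series $a=\sum a_\beta(x-z)^\beta$ with $\|a\|=\sum|a_\beta|\rho^{|\beta|}<\infty$.

A *$T$-certificate* is a finite sum $\sum_ia_i^2g^{\alpha_i}$. It is a *$Q$-certificate* if all $|\alpha_i|\le1$. In $\mathcal A_\rho$ its *cost* is $\sum_i\|a_i\|^2$. Costs add under sums, and they are submultiplicative under multiplication by sums of squares. In both algebras,

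$$b-a\ \text{ has a }Q\text{-certificate whenever } b\ge2\|a\|.\tag{2}$$

In $\mathcal A_\rho$ it is a square of cost at most $2b$, by the binomial series. In $\mathbb R[x]$ it has degree at most $\deg a+1$, by Lemma 1.

Given $\ell\ge1$, call a certificate *cheap* if its cost is at most $e^{C\ell^2}$ (in $\mathcal A_\rho$), or its degree is at most $C\ell$ (in $\mathbb R[x]$). We write $a\succeq0$ when $a$ has a cheap $Q$-certificate. The next construction is in the spirit of Newman's rational approximation of $|x|$ [17].

**Lemma 3.** *Let $\delta=e^{-\ell}$. There is $\omega$ with $\|\omega\|\le e^{C\ell^2}$ such that $\omega-1$ is a cheap sum of squares and*

$$\omega\prod_{j\in\alpha}(g_j+\delta)\succeq0\quad\text{for all }\alpha .$$

*Proof.* Fix $t=g_j$. Choose a positive integer $h=O(\ell)$ such that $\kappa=2^{1-4h}/\delta$ satisfies $2\|\kappa t\|\le1$. For $0\le i\le 2h$ put $a_i=2^{-i^2}(t/\delta)^i$. Each $a_i$ is a square or $t$ times a square, and $a_i\succeq0$. Moreover,

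$$a_{i-1}-a_i+a_{i+1}=a_{i-1}\,(1-4^{-i}t/\delta)^2\succeq0,\qquad 0<i<2h.\tag{3}$$

We also have $a_{2h-1}-a_{2h}=a_{2h-1}(1-\kappa t)\succeq0$, by (2) and the identity

$$t(1-\kappa t)=t(1-\kappa t)^2+\kappa t^2(1-\kappa t).$$

Define

$$E=\sum_{i=0}^ha_{2i},\qquad O=\sum_{i=1}^ha_{2i-1},\qquad S=\sum_{i=1}^h2^{3-4i}a_{2i-2},\qquad U=O+S .$$

Then $\delta U=(t+\delta)S$, and $E-1$, $2S-1$ and $E-S$ are cheap sums of squares. Summing (3) over odd $i$ gives $2E-O\succeq0$. Summing it over even $i$, and adding $a_1$ and $a_{2h-1}-a_{2h}$, gives $2O+1-E\succeq0$. Therefore

$$2U-E\succeq0,\qquad 3E-U\succeq0.\tag{4}$$

Write $E_j,S_j,U_j$ for the elements built from $g_j$, and let $\Pi=\prod_jE_j$. The monomial $y^\alpha$ is positive on the box $[1/2,3]^s$. Putinar's theorem applies to the constraints $2y_j-1\ge0$ and $3-y_j\ge0$, since the identity $ab(a+2b)=a^2b+2ab^2$ puts their product in the cone they generate. Thus

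$$y^\alpha=\sigma_0(y)+\sum_j\sigma_j(y)(2y_j-1)+\sum_j\sigma_j'(y)(3-y_j),$$

with sums of squares that do not depend on $\ell$.

Substitute $y_j=U_j/E_j$, treating $U_j$ and $E_j$ as indeterminates, and multiply by $E^\alpha\Pi^{2K}$ for a large fixed $K$. Each $\Pi^{2K-2}\sigma(U/E)$ is a sum of squares of polynomials in $U$ and $E$. Also,

$$\Pi^2(2y_j-1)=E_j(\Pi/E_j)^2(2U_j-E_j),$$

and similarly for $3-y_j$. Since the $E_j$ are sums of squares, (4) yields $U^\alpha\Pi^{2K}\succeq0$.

Take $\omega=\Pi^{2K}\prod_j(2S_j)$. Each factor is $1$ plus a cheap sum of squares, and has norm at most $e^{C\ell^2}$. Finally,

$$\omega\prod_{j\in\alpha}(g_j+\delta)=2^s\delta^{|\alpha|}\Big(\prod_{j\notin\alpha}S_j\Big)U^\alpha\Pi^{2K}\succeq0.\qquad\square$$

**Lemma 4.** *Suppose that $-\zeta^{2N}$ has a $T$-certificate, and let $0<\theta<1/3$. Then $\theta+\zeta$ has*

1. *a $T$-certificate of cost at most $\theta^{-C}$ in $\mathcal A_\rho$, or of degree independent of $\theta$ in $\mathbb R[x]$;*
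2. *a $Q$-certificate of cost at most $\exp(C\log^2(1/\theta))$ in $\mathcal A_\rho$, or of degree at most $C\log(1/\theta)$ in $\mathbb R[x]$.*

*Proof.* Multiplying by a square, we may assume that $N$ is a power of $2$. Put $y=\zeta/\theta$. For every $i\geq1$,

$$1+y=\tfrac12(1+y)^2+\sum_{l=1}^{i-1}2^{-l-1}\big(1-y^{2^l}\big)^2+2^{-i}\big(1-y^{2^i}\big).\tag{5}$$

The squares in (5) have total cost at most $4\max(1,\|y\|)^{2^i}$. Taking $2^i=2N$ proves item 1.

For item 2, write $-\zeta^{2N}=\sum_\alpha\sigma_\alpha g^\alpha$. For $0<\delta\le1$ we have

$$\sum_\alpha\sigma_\alpha\prod_{j\in\alpha}(g_j+\delta)=-\zeta^{2N}+\delta e_\delta,\qquad\|e_\delta\|\le C_0,$$

with $C_0\ge1$ independent of $\delta$. Define $\delta=e^{-\ell}$ by $\theta^{2N}=2C_0\sqrt\delta$, so that $1\le\ell\le C\log(1/\theta)$. Let $Z=\zeta^{2N}/(2C_0\delta)$, which is a square. Applying Lemma 3, and (2) to $2C_0-e_\delta$, we get $\omega(1-Z)\succeq0$.

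It remains to remove $\omega$. Put $A=2\|\omega\|\le e^{C_1\ell^2}$ with $C_1\geq1$, and choose a power of two $J\in[2C_1\ell,4C_1\ell]$. Then

$$A-Z^J=(A-\omega)+(\omega-1)Z^J+\omega(1-Z)(1+Z+\dots+Z^{J-1})\succeq0.$$

This certificate is cheap because $J=O(\ell)$ and $\|Z\|\le e^{C\ell}$. We have $\delta^{J/2}A\le1$ and $y^{2NJ}=\delta^{J/2}Z^J$. Hence $1-y^{2NJ}\succeq0$, and (5) with $2^i=2NJ$ finishes the proof. □

We now pass from local certificates to the hierarchies. Exact local-global principles go back to Scheiderer [23]. The version below is quantitative and allows hidden equalities. The minimizers need not be isolated.

**Theorem 1.** *Suppose that $f$ has a local certificate modulo hidden equalities at every global minimizer of (POP). Then, for all large $k$,*

$$\varepsilon_k^Q\le Ce^{-c\sqrt k}\qquad\text{and}\qquad\varepsilon_k^T\le Ce^{-ck}.$$

*Proof.* Put $F=f-f^*$. At a feasible point that is not a minimizer, $F$ is the square of an analytic germ. So there is a local certificate at every $z\in\Omega$. Choose $r_z\le1/2$ so small that $\mathcal A_{2r_z}$ contains all the germs in this certificate and in the identity of Lemma 2(1) for its $\zeta$.

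Finitely many open balls with centres $z_i$ and radii $r_i/2$, $i=1,\dots,\nu$, cover $\Omega$, where $r_i=r_{z_i}$. Let $u_i=\|x-z_i\|^2$ and $r=\min_ir_i$. Given a large integer $m$, choose $D=O(m)$ such that $\kappa=e^{-Dr^4/8}\le r^{6m}$. All polynomial certificates below have degree $O(m)$. Let $L$ be a pseudo-expectation on $M_k$, where $k\ge Cm$ is large enough to contain them.

We first split $L$ into local pieces. Put

$$b_i(t)=\sum_{l\le Dr_i^2/2}\binom Dl t^l(1-t)^{D-l},\qquad w_i=b_i+(2t^2)^D,\qquad\bar w_i=1-b_i+(2t^2)^D .$$

On $[0,1]$ we have $0\le b_i\le1$. For $t\ge1$, both $|b_i|$ and $|1-b_i|$ are at most $(2t-1)^D\le(2t^2)^D$. Thus $w_i,\bar w_i\ge0$ on $[0,\infty)$. On $[0,1/2]$ we have $(2t^2)^D\le\kappa$, and Hoeffding's inequality gives

$$w_i,\bar w_i\le2,\qquad w_i\le2\kappa\ \text{ if }t\ge r_i^2,\qquad\bar w_i\le2\kappa\ \text{ if }t\le r_i^2/4.\tag{6}$$

From now on $w_i$ and $\bar w_i$ are evaluated at $u_i$. By Lemma 1 they are sums of squares. By the same lemma, any univariate inequality in $u_i$ that is valid on $[0,1/2]$ may be multiplied by a sum of squares and passed through $L$.

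Let $P_0=1$, $P_i=\bar w_1\cdots\bar w_i$, $W_i=P_{i-1}w_i$ and $e_i=2(2u_i^2)^D$. Since $w_i+\bar w_i=1+e_i$,

$$1=\sum_iW_i+P_\nu-\sum_iP_{i-1}e_i.\tag{7}$$

By (6), $L(P_i)\le2^\nu$ and $L(P_{i-1}e_i)\le C\kappa$. No feasible point satisfies $u_i\ge r_i^2/4$ for all $i$. Putinar's theorem therefore gives

$$-1=q+\sum_i\sigma_i(u_i-r_i^2/4),$$

with a fixed $q\in Q$ and fixed sums of squares $\sigma_i$. Multiplying by $P_\nu$ and using (6), we obtain

$$L(P_\nu)\le\sum_iL\big(\sigma_iP_\nu(r_i^2/4-u_i)\big)\le C\kappa .$$

Since $\|F\|_1\pm F\in Q$, it follows from (7) that

$$L(F)\ge\sum_iL(W_iF)-C\kappa.\tag{8}$$

Now fix $i$. By (6), $L(W_iu_i^l)\le C(r_i^{2l}+\kappa)\le Cr_i^{2l}$ for $l\le3m$. The polynomial $u_i^{|\beta|}-(x-z_i)^{2\beta}$ is a sum of squares, so the Cauchy–Schwarz inequality gives

$$|L(W_i(x-z_i)^\beta)|\le Cr_i^{|\beta|},\qquad|\beta|\le3m.\tag{9}$$

For $a\in\mathcal A_{2r_i}$, centred at $z_i$, define $\Lambda(a)=L(W_i[a]_m)$. If $g^\alpha$ is allowed in $M$, then $L(W_i[a]_m^2g^\alpha)\ge0$. The difference $[a]_m^2g^\alpha-[a^2g^\alpha]_m$ consists of the terms of $[a]_m^2g^\alpha$ with degrees in $(m,3m]$. Hence (9) yields

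$$\Lambda(a^2g^\alpha)\ge-C2^{-m}\|a\|^2.$$

By the local certificate and Lemma 4, $F+\theta$ has an $M$-certificate of cost $B(\theta)$. Here $B(\theta)\le\theta^{-C}$ for $M=T$, and $B(\theta)\le\exp(C\log^2(1/\theta))$ for $M=Q$. Therefore

$$L(W_iF)=\Lambda(F)\ge-C\theta-C2^{-m}B(\theta).$$

Take $\theta=e^{-cm}$ for $M=T$ and $\theta=e^{-c\sqrt m}$ for $M=Q$, with $c$ small. The result follows from (8) and Lemma 1(3), with $m$ proportional to $k$. □

**Remark 1.** *If at each minimizer $-\zeta^{2N}$ has a $Q$-certificate, then (5) alone gives cost $\theta^{-C}$, and Lasserre's hierarchy converges exponentially. This happens for the third system of Example 1.*

## 4 Lower bounds

Stengle [28] obtained a lower bound in one variable from Markov's inequality. On a general feasible set, such an inequality is available in every direction that annihilates the hidden equalities.

**Lemma 5.** *Let $z\in\Omega$ and $d\in\mathbb R^n$. For all $k\geq1$ and all polynomials $q$ of degree at most $k$:*

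1. *if $\partial_dp(z)=0$ for all $p\in I(\Omega)$, then $|\partial_dq(z)|\le C^k\|q\|_\Omega$;*
2. *if $\partial_d\eta(z)=0$ for all $\eta\in H(z)$, then $|\partial_dq(z)|\le Ck^C\|q\|_\Omega$.*

*Proof.* Let $V\subseteq\mathbb C^n$ be the Zariski closure of $\Omega$. In each irreducible component $V'$ of $V$, the semialgebraic set $\Omega\cap V'$ is Zariski dense. It therefore contains an open piece of the real regular locus of $V'$, and is not pluripolar in $V'$. By Sadullaev's theorem [22], for every compact $K\subset V$ there is $C$ such that $\max_K|q|\le C^k\|q\|_\Omega$.

Restriction from entire functions to holomorphic functions on $V$ is a surjection of Fréchet spaces [9], so it is open. Consequently there is an entire function $\tilde q$ with

$$\tilde q=q\ \text{ on }V,\qquad|\tilde q|\le C^k\|q\|_\Omega\ \text{ on the complex unit ball centred at }z.\tag{10}$$

Near $z$, the function $\tilde q-q$ is a holomorphic combination of elements of $I(\Omega)$ [26, Proposition 4]. Item 1 now follows from Cauchy's estimate.

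For item 2, let $\gamma$ be an arc at $z$. Then $q\circ\gamma=\tilde q\circ\gamma$. By (10), this function is bounded by $C^k\|q\|_\Omega$ on a fixed disc $|t|\le\rho$, and we may assume $\gamma([0,\rho])\subseteq\Omega$. Its Taylor polynomial of a suitable degree $O(k)$ is therefore bounded by $2\|q\|_\Omega$ on $[0,\rho/2]$. Markov's inequality gives, for each fixed $l$,

$$|(q\circ\gamma)^{(l)}(0)|\le Ck^{2l}\|q\|_\Omega.\tag{11}$$

It suffices to show that $q\mapsto\partial_dq(z)$ is a linear combination of finitely many functionals of this form. We follow Chevalley's argument [8]. Let $\mathfrak m$ be the maximal ideal of $\mathbb R[[x-z]]$. For a finite set $\Gamma$ of arcs and an integer $N$, let $\mathfrak a_{\Gamma,N}\supseteq\mathfrak m^N$ be the ideal of series that are $O(t^N)$ on each arc of $\Gamma$.

These ideals form a downward directed family. For each $l$, their images modulo $\mathfrak m^l$ are finite-dimensional, so there is a smallest image $E_l$. The maps $E_{l+1}\to E_l$ are onto. Thus every element of $E_2$ lifts to a series that lies in every $\mathfrak a_{\Gamma,N}$, that is, to a series vanishing on every arc.

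By Lemma 2(2), $\partial_d$ vanishes on $E_2$. It therefore vanishes on some $\mathfrak a_{\Gamma,N}$, which is the common kernel of finitely many of the functionals in (11). □

**Theorem 2.** *Let $z$ be a global minimizer of (POP).*

1. *If $\nabla f(z)\notin K_0(z)$, then $f-f^*\notin T$.*
2. *If $\nabla f(z)\notin K_1(z)$, then $\varepsilon_k^T\ge e^{-Ck}$ for large $k$.*
3. *If $\nabla f(z)\notin K_2(z)$, then $\varepsilon_k^T\ge k^{-C}$ for large $k$.*

*Proof.* By Farkas' lemma there is $d$ with $\partial_df(z)<0$ and $\partial_dg_j(z)\ge0$ for all active $j$. In items 2 and 3 we may choose $d$ to satisfy the corresponding hypothesis of Lemma 5. Suppose that

$$f-f^*+\varepsilon=\sum_\alpha g^\alpha\sum_iq_{\alpha i}^2\in T_k,\qquad0\le\varepsilon\le1.$$

If $g^\alpha(z)=0$, the term with index $\alpha$ has nonnegative derivative at $z$ in direction $d$. If $g^\alpha(z)>0$, then $\sum_iq_{\alpha i}(z)^2\le C\varepsilon$, and

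$$\partial_d\Big(g^\alpha\sum_iq_{\alpha i}^2\Big)=2\sum_iq_{\alpha i}\,\partial_d(g^\alpha q_{\alpha i})-\partial_dg^\alpha\sum_iq_{\alpha i}^2.\tag{12}$$

For $\varepsilon=0$ this vanishes at $z$, so $\partial_df(z)\ge0$, a contradiction. This proves item 1, which was observed for $Q$ in [18].

In general, $\sum_i(g^\alpha q_{\alpha i})^2\le C$ on $\Omega$. Let $B_k\ge1$ be the factor given by Lemma 5 in degree $2k$. Apply the lemma to $\sum_i\xi_ig^\alpha q_{\alpha i}$ for all unit vectors $\xi$. This gives $\sum_i(\partial_d(g^\alpha q_{\alpha i})(z))^2\le CB_k^2$. By (12), $0>\partial_df(z)\ge-CB_k\sqrt\varepsilon$, and so $\varepsilon\ge cB_k^{-2}$. □

### 4.1 The root-exponential rate is attained

Let $n=2$ and $u=x_1^2+x_2^2$, and consider

$$g_1=(1-u)x_1,\quad g_2=(1-u)x_2,\quad g_3=-(1-u)(x_1x_2+x_1^4+x_2^4),\quad g_4=4-u.\tag{13}$$

The origin is the only feasible point with $u<1$. Applying O2 to $g_1,g_2$ and O1 to $g_3$ gives a reduction at the origin that satisfies LICQ. All four constraints are positive at $(-1,-1)$, so $I(\Omega)=\{0\}$.

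**Theorem 3.** *Let the constraints be (13), and let $f=3u+v^tx$ with $\|v\|<3$ and $v_1<0$. Then, for all large $k$,*

$$e^{-C\sqrt k}\le\varepsilon_k^Q\le e^{-c\sqrt k}\qquad\text{and}\qquad e^{-Ck}\le\varepsilon_k^T\le e^{-ck}.$$

*Proof.* The origin is the only minimizer, $f^*=0$, and $f$ itself is a hidden equality there. Theorem 1 gives both upper bounds. Since $K_1(0)=\mathbb R^2_+$ does not contain $v$, Theorem 2 gives the lower bound on $\varepsilon^T_k$.

Suppose that $f+\varepsilon\in Q_k$ with $\varepsilon\le1$. Each sum of squares $\sum_iq_i^2$ in the certificate is bounded by $C$ on a fixed square around $(-1,-1)$. Expanding in Legendre polynomials on that square, we get $\sum_i\|q_i\|_1^2\le C^k$. In $\mathcal A_{1/4}$, centred at the origin, $1-u$ and $4-u$ are squares. Thus

$$f+\varepsilon=\sum_ia_i^2+x_1\sigma_1+x_2\sigma_2-(x_1x_2+x_1^4+x_2^4)\sigma_3,\tag{14}$$

where the sums of squares have total cost at most $C^k$. Evaluating at the origin gives $\sum_ia_i(0)^2=\varepsilon$. Differentiating there, and using $v_1<0\le\sigma_1(0)$, we obtain

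$$|v_1|\le2\sqrt\varepsilon\,\Big(\sum_i(\partial_1a_i(0))^2\Big)^{1/2}.\tag{15}$$

To bound the last sum, substitute $x_1=y_1^2y_2$ and $x_2=y_1y_2^2$. This does not increase norms in $\mathcal A_{1/4}$, and it gives

$$x_1x_2+x_1^4+x_2^4=y_1y_2\,(y_1y_2)^2\,(1+y_1^5y_2+y_1y_2^5).$$

The last factor is a square. So the right side of (14) becomes a sum of terms $wa^2$ with $w\in\{1,y_1,y_2,-y_1y_2\}$, of total cost at most $C^k$.

We use a functional that behaves like a semiordering [19]. For an integer $m\ge3$ let $\tau=e^{-13m}/4$, and define

$$\Lambda_0(y^\beta)=\pm\,\tau^{|\beta|}e^{3(\beta_1^2+\beta_2^2)},$$

with the minus sign exactly when $\beta_1$ and $\beta_2$ are both odd. For each of the four multipliers $w$, the matrix $G_{\beta\beta'}=\Lambda_0(wy^{\beta+\beta'})$ has positive diagonal, and

$$|G_{\beta\beta'}|=\sqrt{G_{\beta\beta}G_{\beta'\beta'}}\;e^{-3\|\beta-\beta'\|^2}.$$

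Since $\sum_{0\ne\beta\in\mathbb Z^2}e^{-3\|\beta\|^2}<1/2$, every polynomial $q$ satisfies

$$\Lambda_0(wq^2)\ge\tfrac12\sum_\beta G_{\beta\beta}\,q_\beta^2.\tag{16}$$

For $|\beta|\le4m$ we have $|\Lambda_0(y^\beta)|\le4^{-|\beta|}e^{-m|\beta|}$. Hence $\Lambda(a)=\Lambda_0([a]_m)$ satisfies $|\Lambda(a)|\le\|a\|$ and

$$\Lambda(wa^2)\ge\Lambda_0(w[a]_m^2)-e^{-m^2}\|a\|^2 .$$

Choose $m=O(\sqrt k)$ so that $e^{-m^2}C^k\le1$, and apply $\Lambda$ to the substituted identity (14). The left side is at most $C$. After substitution, the coefficient of $y_1^2y_2$ in $a_i$ is $\partial_1a_i(0)$. Thus (16) gives $\tau^6\sum_i(\partial_1a_i(0))^2\le C$. By (15), $\varepsilon\ge c\tau^6\ge e^{-C\sqrt k}$. □

## 5 Generic objectives

We first obtain certificates from second-order conditions. Item 2 below is a variant of the results in [15, 18, 23].

**Lemma 6.** *Let $z$ be a global minimizer, let $B$ be a set of constraints active at $z$, and let $\eta_1,\dots,\eta_e\in H(z)$. Suppose that*

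$$\mathcal L=f-\sum_{j\in B}\lambda_jg_j-\sum_l\mu_l\eta_l,\qquad\lambda_j>0,$$

*has zero gradient at $z$. Suppose also that its Hessian there is positive definite on the subspace orthogonal to all $\nabla g_j(z)$, $j\in B$, and $\nabla\eta_l(z)$.*

1. *Then $f$ has a local certificate modulo hidden equalities at $z$.*
2. *If $z$ is the only minimizer and all $\eta_l\in I(\Omega)$, then $f-f^*-\zeta\in Q$ for some $\zeta$ in the ideal generated by the $\eta_l$.*

*Proof.* For large $t$, the Hessian of $\mathcal L+t(\sum_Bg_j^2+\sum_l\eta_l^2)$ at $z$ is positive definite. Put

$$p_j=\sqrt{\lambda_j}-\frac{tg_j}{2\sqrt{\lambda_j}},\qquad\zeta=\sum_l(\mu_l\eta_l-t\eta_l^2),\qquad F_0=f-f^*-\sum_{j\in B}p_j^2g_j-\zeta .$$

At $z$, the function $F_0$ has value zero, gradient zero and this same Hessian. By the Morse lemma it is a sum of squares of analytic germs. This proves item 1.

For item 2, let $y=x-z$. Define $F_N$ like $F_0$, with $p_j(1-\|y\|^2)^N$ in place of $p_j$. Then $F_N$ and $F_0$ agree to second order at $z$. On $\Omega$ we have $F_N\ge F_0$, and $F_N\to f-f^*$ uniformly away from $z$. So $F_N>0$ on $\Omega\setminus\{z\}$ for large $N$.

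Write $F_N=y^tA(x)y$, where $A$ is a symmetric polynomial matrix and $A(z)$ is positive definite. At each point of $\Omega$, the matrix $A+t'(\|y\|^2I-yy^t)$ is positive definite for large $t'$. By compactness, one $t'$ serves all points. The matrix form of Putinar's theorem now gives $F_N\in Q$. □

Together with Theorem 1, this extends Nie's theorem to reducible systems, with root-exponential in place of finite convergence.

**Corollary 1.** *Suppose that at every global minimizer some reduction satisfies LICQ, strict complementarity and second-order sufficiency. Then the original system satisfies $\varepsilon_k^Q\le Ce^{-c\sqrt k}$ and $\varepsilon^T_k\le Ce^{-ck}$ for large $k$.*

Let $f_v=f+v^tx$. The next lemma adapts the Sard argument of Spingarn and Rockafellar [27] to fixed degenerate constraints.

**Lemma 7.** *For almost every $v\in\mathbb R^n$, the function $f_v$ has a unique minimizer $z$ on $\Omega$, and the following holds for $i=0,1,2$. If $\nabla f_v(z)\in K_i(z)$, then $f_v$ satisfies the hypotheses of Lemma 6, with $e=0$ if $i=0$, and with $\eta_l\in I(\Omega)$ if $i=1$.*

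*Proof.* The concave function $v\mapsto\min_\Omega f_v$ is differentiable almost everywhere, and the minimizer is unique wherever it is differentiable.

Fix $i$. Let $H_i(x)$ be $\{0\}$, $I(\Omega)$ or $H(x)$, for $i=0,1,2$ respectively. Let $e(x)$ be the dimension of its space of gradients at $x$. For each $x\in\Omega$ choose $\eta_1,\dots,\eta_{e(x)}\in H_i(x)$ and an open ball around $x$ in which they are analytic, have independent gradients and vanish on $\Omega$. For each $e$, countably many of these balls cover $\{x\in\Omega\mid e(x)=e\}$. At every point of this set, the gradients attached to a ball containing it span the whole space of gradients.

For one such ball and a set $B$ of constraints, let $W$ be the set of points of the ball at which $g_B$ and $\eta$ vanish and have jointly independent gradients. This is an analytic manifold. The map

$$\Phi(x,\lambda,\mu)=\sum_{j\in B}\lambda_j\nabla g_j(x)+\sum_l\mu_l\nabla\eta_l(x)-\nabla f(x)$$

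sends the $n$-dimensional manifold $W\times\mathbb R^{B}\times\mathbb R^e$ to $\mathbb R^n$. Let $W_0\subseteq W$ be the set of points at which some $g_j$ vanishes without vanishing on a neighbourhood in $W$. By analyticity, $W_0$ is null in $W$. We discard the critical values of $\Phi$ and the image of $W_0\times\mathbb R^B\times\mathbb R^e$. Over all balls and all $B$, this removes a null set of vectors $v$.

Let $v$ be any remaining vector, and suppose $\nabla f_v(z)\in K_i(z)$. Take a ball attached to $e(z)$ that contains $z$, and a representation of $\nabla f_v(z)$ using a minimal set $B$ of active constraints. Then all $\lambda_j>0$, the gradients are jointly independent, and $v=\Phi(z,\lambda,\mu)$.

Since $z\notin W_0$, every active constraint vanishes on $W$ near $z$. So $W\subseteq\Omega$ near $z$, and the Hessian of $\mathcal L$ is positive semidefinite on the tangent space of $W$. It is nonsingular on that space because $v$ is a regular value of $\Phi$. □

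**Theorem 4.** *Fix any constraints in (POP), including the ball constraint, and any polynomial $f$. For almost every $v\in\mathbb R^n$, the objective $f_v$ has a unique minimizer $z$, and exactly one of the following holds. The estimates refer to $f_v$ and are valid for all large $k$.*

1. *$\nabla f_v(z)\in K_0(z)$. Then $f_v-f_v^*\in Q$, and both hierarchies converge finitely.*

2. *$\nabla f_v(z)\in K_1(z)\setminus K_0(z)$. Then $f_v-f_v^*\notin T$, but*
$$\varepsilon_k^T=0\qquad\text{and}\qquad\varepsilon_k^Q\le e^{-ck}.$$

3. *$\nabla f_v(z)\in K_2(z)\setminus K_1(z)$. Then*
$$e^{-Ck}\le\varepsilon_k^T\le e^{-ck}\qquad\text{and}\qquad e^{-Ck}\le\varepsilon_k^Q\le e^{-c\sqrt k}.$$

4. *$\nabla f_v(z)\notin K_2(z)$. Then*
$$k^{-C}\le\varepsilon_k^T\le\varepsilon_k^Q\le k^{-c}.$$

*Proof.* Take $v$ as in Lemma 7. In case 1, Lemma 6(2) applies with $\zeta=0$.

In case 2 it gives $f_v-f_v^*-\zeta\in Q$ with $\zeta\in I(\Omega)$. By the Positivstellensatz, $-\zeta^{2N}\in T$ for some $N$. Lemma 4 in $\mathbb R[x]$ gives both estimates, and Theorem 2(1) excludes membership in $T$.

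Case 3 follows from Lemma 6(1), Theorem 1 and Theorem 2(2). In case 4, the lower bound is Theorem 2(3), and the upper bound is the general estimate of Baldi and Mourrain [4]. □

By Fubini's theorem, the same alternatives hold for almost every polynomial of degree at most $d$, for each $d\ge1$. Example 1 shows that each case occurs for an open set of vectors $v$. In case 3, Remark 1 and Theorem 3 show that both bounds on $\varepsilon_k^Q$ are attained, up to the constants. Some restriction on the objective is needed: the Motzkin form on the unit ball satisfies the KKT conditions, yet convergence is not finite [18].

**Corollary 2.** *In the setting of Theorem 4, the following hold for almost every $v$.*

1. *If some CQ holds at every feasible point, then $f_v-f_v^*\in Q$. This includes the reducible CQs and C-CRSC of [1], and the local error bound.*
2. *If at every feasible point some reduction satisfies a CQ, or if $\Omega$ is an analytic submanifold, then $\varepsilon_k^Q\le e^{-c\sqrt k}$ for large $k$.*
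3. *If $\Omega$ is the closure of its interior, then either $z$ is a KKT point and $f_v-f^*_v\in Q$, or both errors lie between two negative powers of $k$ for large $k$.*

*Proof.* In item 1 every minimizer is a KKT point. In item 2 every minimizer satisfies $\nabla f_v(z)\in K_2(z)$; for a submanifold, use local defining equations as hidden equalities. In item 3 we have $H(z)=\{0\}$, so $K_2(z)=K_0(z)$. □

## 6 Conclusions

The restricted reductions of [1] preserve the KKT conditions, while unrestricted ones can create multipliers. Both kinds have a meaning for sum-of-squares methods on problems with a ball constraint. For almost every objective, multipliers for the original system characterize the existence of an exact certificate. Multipliers modulo hidden equalities characterize convergence faster than every power of $k$. Lasserre's hierarchy uses these equalities without being given them, and then reaches accuracy $\varepsilon$ at order $O(\log^2(1/\varepsilon))$. Theorem 3 shows that this order can be necessary.

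We have not determined the exact rate of Lasserre's hierarchy for each problem in cases 2 and 3 of Theorem 4, nor the exponent in case 4. In particular, we do not know which rates between $e^{-k}$ and $e^{-\sqrt k}$ can occur. Our constants are not effective, since they come from Artin approximation and compactness. Making them explicit would show when it pays to compute a reduction before solving the relaxations.

## References

[1] R. Andreani, M. da Rosa, and L. D. Secchin. A new constant-rank-type condition related to MFCQ and local error bounds. *Optimization Online*, 2025.

[2] M. Artin. On the solutions of analytic equations. *Inventiones Mathematicae*, 5:277–291, 1968.

[3] F. Bach and A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. *SIAM Journal on Optimization*, 33, 2023.

[4] L. Baldi and B. Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. *Mathematical Programming*, 200:71–103, 2023.

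[5] L. Baldi and L. Slot. Degree bounds for Putinar's Positivstellensatz on the hypercube. *SIAM Journal on Applied Algebra and Geometry*, 8, 2024.

[6] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

[7] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[8] C. Chevalley. On the theory of local rings. *Annals of Mathematics*, 44:690–708, 1943.

[9] R. C. Gunning and H. Rossi. *Analytic Functions of Several Complex Variables*. Prentice-Hall, 1965.

[10] D. Henrion. Solving Stengle's example in rational arithmetic: exact values of the moment-SOS relaxations. arXiv:2512.19141, 2025.

[11] D. Henrion and M. Safey El Din. Convergence rate of the moment-SOS hierarchy for univariate polynomial optimization. arXiv:2609.20544, 2026.

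[12] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11:796–817, 2001.

[13] G. M. Lee and T. S. Pham. Generic properties for semialgebraic programs. *SIAM Journal on Optimization*, 27, 2017.

[14] S. Lu. Implications of the constant rank constraint qualification. *Mathematical Programming*, 126:365–392, 2011.

[15] M. Marshall. *Positive Polynomials and Sums of Squares*. American Mathematical Society, 2008.

[16] L. Minchenko. Note on Mangasarian–Fromovitz-like constraint qualifications. *Journal of Optimization Theory and Applications*, 182:1199–1204, 2019.

[17] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11:11–14, 1964.

[18] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Mathematical Programming*, 146:97–121, 2014.

[19] A. Prestel and C. N. Delzell. *Positive Polynomials*. Springer, 2001.

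[20] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana University Mathematics Journal*, 42:969–984, 1993.

[21] J. M. Ruiz. *The Basic Theory of Power Series*. Vieweg, 1993.

[22] A. Sadullaev. An estimate for polynomials on analytic sets. *Mathematics of the USSR-Izvestiya*, 20:493–502, 1983.

[23] C. Scheiderer. Distinguished representations of non-negative polynomials. *Journal of Algebra*, 289:558–573, 2005.

[24] C. W. Scherer and C. W. J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. *Mathematical Programming*, 107:189–211, 2006.

[25] K. Schmüdgen. The $K$-moment problem for compact semi-algebraic sets. *Mathematische Annalen*, 289:203–206, 1991.

[26] J.-P. Serre. Géométrie algébrique et géométrie analytique. *Annales de l'Institut Fourier*, 6:1–42, 1956.

[27] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 4:425–430, 1979.

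[28] G. Stengle. Complexity estimates for the Schmüdgen Positivstellensatz. *Journal of Complexity*, 12:167–174, 1996.
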